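# The impact of state splitting on local maxima in probabilistic tree automata: Split-merge training revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-merge training fits a probabilistic tree automaton to a finite corpus by alternating expectation maximisation (EM) with the splitting and merging of states. We ask whether it can end below the global maximum of the likelihood. In the version studied here, every state is split into $k\ge 2$ copies by a random likelihood-preserving rule, EM is run to a limit point, merging never gives up the whole gain of a round, and oversized automata are pruned without loss. We prove that this procedure stops after a number of rounds bounded in terms of the corpus. From every initial automaton that covers the corpus, it almost surely stops at the global maximum, provided that the corpus consists of strings or has fewer than $(k+1)^k-(k+1)!/2$ distinct trees. This threshold is exact for every $k$. Merely supplying many states does not have the same effect: there are string corpora of total length $n$ on which an automaton with $2^{n^{\Omega(1)}}$ states is a strict local maximum far below the global one. Such maxima disappear at $2^{O(n\log n)}$ states. The results concern the training likelihood and give no efficient bound on the running time.

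*Keywords:* Tree automata, Statistical ML, Expectation maximisation, Local maxima

## 1. Introduction

A probabilistic tree automaton explains a corpus of trees through states that the corpus does not show. When the automaton is nondeterministic, its weights are usually estimated by EM [6], which may end in a poor local maximum of the likelihood. Petrov et al. [13] responded by growing the automaton in rounds: each state is split in two, the weights are perturbed and retrained, and the least useful splits are merged back. They found this to work better than training an automaton of the final size directly. Related methods are used for hidden Markov models [12] and mixtures [14].

Dietze [7] recast the method in terms of weighted tree automata and studied how its steps affect the likelihood. Björklund [2] proved his conjecture that merging cannot raise the maximum likelihood when the automata involved are bottom-up deterministic and accept the corpus. She observes that progress may still come from successive splits and merges. This leaves the question on which the method rests. Does splitting always lead out of a local maximum, and does it achieve anything that a large state set would not?

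We answer both parts for a version of the method with random likelihood-preserving splits, EM run to a limit point, merges that retain some of the gain, and lossless pruning (Definition 3.2). On string corpora, binary splitting almost surely leads to the global maximum from every automaton that covers the corpus. On tree corpora, splitting into $k$ copies does so whenever there are fewer than
$$m_k=(k+1)^k-\tfrac12 (k+1)!$$
distinct trees, and some corpus with exactly $m_k$ trees stops it prematurely (Theorem 3.1). Binary splitting can thus be defeated by six trees, whereas it takes 42,865,281 trees to defeat eightfold splitting. For a corpus with $m$ distinct trees, $O(\log m/\log\log m)$ copies suffice.

For the second part, we construct string corpora of total length $n$ on which an automaton with $2^{n^{\Omega(1)}}$ states is a poor strict local maximum, although $n$ states suffice for a perfect fit. Such maxima vanish at $2^{O(n\log n)}$ states (Theorem 4.1). No polynomial number of states therefore rules them out, whereas one random binary split and one EM step almost surely improve on each of them.

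The closest results that we know of concern mixtures and neural networks. Fukumizu et al. [8] showed that duplicating a mixture component produces a line of critical points, which may be saddles or local maxima. Like them, we exploit directions in which the likelihood is constant. Gaussian mixtures can have bad local maxima [10], but Balanov and Bendory [1] recently proved global convergence of population EM for univariate mixtures with known common variance and free weights. In mixtures and in networks with one hidden layer, a width linear in the number of data points permits monotone improvement to the optimum (cf. [11,15]). Buhai et al. [4] report empirical benefits of overparameterisation for probabilistic grammars. Theorem 4.1 shows that the linear guarantee has no polynomial counterpart for automata.

Section 2 fixes notation and collects facts about EM. Section 3 analyses split-merge training, and Section 4 treats training on a fixed state set. Section 5 discusses limitations, and Section 6 concludes.

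## 2. Preliminaries

**Trees.** We write $[k]=\{1,\dots,k\}$ and fix a ranked alphabet $\Sigma$. The number of nodes of a tree $t$ is $|t|$, and a single node has height 0. A *string* is a tree whose symbols have rank at most one, read from the root to the leaf. Logarithms are natural.

**Automata.** A weighted tree automaton $N=(Q,\Sigma,\mathbb P,F,\delta)$ has a final weight $F(q)\ge0$ for each state $q$, and a weight $\delta(\tau)\ge 0$ for each transition $\tau=(q_1\cdots q_n,\sigma,q)$ with $\sigma$ of rank $n$. This transition leads *into* $q$ and has the *arguments* $q_1,\dots,q_n$.

A *run* $r$ is a tree $\mathit{tree}(r)$ with a state at each of its $|r|$ nodes. Its root state is $\mathit{root}(r)$. The product of its transition weights is $\mathit{wt}(r)$, and $\omega(r)=F(\mathit{root}(r))\,\mathit{wt}(r)$. We write $N(t)$ for the sum of $\omega(r)$ over the runs on $t$, and $N_q(t)$ for the sum of $\mathit{wt}(r)$ over those with root state $q$. The transitions and runs *of* $N$ are those with $\delta(\tau)>0$ and $\omega(r)>0$. The automaton is *trim* if every state occurs in one of its runs.

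We call $N$ *proper* if $F$ sums to 1 and, for each $q$, so do the weights of the transitions into $q$. The proper automata on $Q$ form a product of simplices $\Theta(Q)$. Each generates runs at random from the root downwards, so $\sum_tN(t)\le1$. It is *probabilistic* if equality holds.

The *$k$-fold split* of $N$ is the set $\mathit{split}_k(N)$ of automata in $\Theta(Q\times[k])$ whose transitions and final states project to transitions and final states of $N$. In particular, $\mathit{split}_1(N)$ consists of the proper reweightings of $N$.

**Corpora.** A corpus $\mathcal C$ assigns non-negative counts to trees and has finite nonempty support. Let $p=\mathcal C/\sum_t\mathcal C(t)$. The normalised log-likelihood is
$$\ell(N)=\sum_t p(t)\log N(t),$$
and $N$ *covers* $\mathcal C$ if $\ell(N)>-\infty$. Every proper $N$ satisfies $\ell(N)\le\sum_tp(t)\log p(t)$, with equality exactly when $N$ computes $p$. We then call $N$ an *exact fit*. One example is the *read-off automaton*, which has one state and one transition for each distinct subtree of the corpus, and final weights $p$.

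**Expectation maximisation.** Let $N$ be proper and cover $\mathcal C$. Put $\varphi(t)=p(t)/N(t)$ whenever $N(t)>0$. Then $\pi(r)=\varphi(\mathit{tree}(r))\,\omega(r)$ is a distribution on finitely many runs. Under $\pi$, let $c(\tau)$ and $c(q)$ be the expected numbers of occurrences of $\tau$ and $q$, and let $c_0(q)$ be the probability of the root state $q$. Note that
$$c(\tau)=\delta(\tau)\,\frac{\partial\ell}{\partial\delta(\tau)},\qquad c_0(q)=F(q)\,\frac{\partial\ell}{\partial F(q)}.\tag{1}$$

An *EM step* sets $F'(q)=c_0(q)$ and $\delta'(\tau)=c(\tau)/c(q)$ for $\tau$ into $q$. If $c(q)=0$, the transitions into $q$ keep their weights. The automaton is *stationary* if
$$c_0(q)=F(q)\quad\text{and}\quad c(\tau)=c(q)\,\delta(\tau)\qquad\text{for all $q$ and all $\tau$ into $q$.}\tag{2}$$
By (1), this says that the differential of $\ell$ vanishes along the smallest face of $\Theta(Q)$ containing $N$. In particular, local maxima are stationary. The following facts are standard in substance (cf. [5,6,16]).

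**Lemma 2.1.**

1. *An EM step strictly increases $\ell$ unless the automaton is stationary, in which case it changes nothing. Every limit point of the EM iteration is stationary.*
2. *Deleting the states with $c(q)=0$ from a stationary automaton leaves an equivalent trim stationary automaton. In it, each $N_q$ is a probability distribution, and $\sum_r\omega(r)z^{|r|}<\infty$ for some $z>1$.*
3. *For each $B$, the function $\ell$ takes finitely many values on stationary automata with at most $B$ states.*

*Proof.* For the first claim, let $N'$ result from an EM step, and let $\delta_q$ be the distribution on the transitions into $q$. Jensen's inequality gives
$$\ell(N')-\ell(N)\ \ge\ \sum_r\pi(r)\log\frac{\omega'(r)}{\omega(r)}\ =\ \mathrm{KL}(F'\|F)+\sum_qc(q)\,\mathrm{KL}(\delta'_q\|\delta_q).$$
The counts are bounded, so by Pinsker's inequality the gain is at least a positive constant times the sum of the squared defects in (2). The gains along the iteration tend to zero, and the defects are continuous where $\ell$ is finite.

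For the second claim, (2) shows that final states have positive counts, as do the arguments of transitions of $N$ into states with positive counts. The other states can thus be deleted. Let $H(q,q')$ be the expected number of arguments equal to $q'$ under $\delta_q$. Every node is a root or a child, so $c=F+cH$, and hence $\sum_jFH^j\le c$. As the automaton is trim, the vector $v=\sum_jH^j\mathbf 1$ of expected run sizes is finite. Generation from any state therefore terminates almost surely.

Now let $G_q(x)=\sum_{\tau\text{ into }q}\delta(\tau)\prod_ix_{q_i}$. Since $G(\mathbf 1+sv)=\mathbf 1+s(v-\mathbf 1)+O(s^2)$, there are $s>0$ and $z>1$ with $zG(\mathbf 1+sv)\le\mathbf 1+sv$. Induction on the height gives $\sum_{\mathit{root}(r)=q}\mathit{wt}(r)z^{|r|}\le1+sv_q$.

For the third claim, the counts are rational functions of the weights, so the stationary points in the relative interior of a face form a semialgebraic set. Such a set is a finite union of connected smooth manifolds [3, Section 2.9]. On each of these, $\ell$ has zero differential and is constant. □

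To *train* an automaton means to pass to any limit point of its EM iteration and delete the states with count zero.

## 3. Split-merge training

We split an automaton by colouring its runs at random from the leaves upwards. To obtain a proper automaton, we rescale by a mapping $\theta$. This is the renormalisation used by Björklund [2, Definition 3.4] (see also [5]), applied to a random refinement of the states.

**Definition 3.1** *(The automaton $N^\kappa$).* Let $N$ be trim and stationary. A *$k$-rule* $\kappa$ gives a distribution $\kappa_\tau(\cdot\mid\mathbf i)$ on $[k]$ for each transition $\tau$ of $N$, of rank $n$ say, and each $\mathbf i\in[k]^n$. A node with transition $\tau$ whose children have the colours $\mathbf i$ draws its colour from this distribution. Let $P_\kappa(j\mid r)$ be the probability that the root of $r$ receives the colour $j$, and put
$$\theta(q,j)=\sum_{\mathit{root}(r)=q}\mathit{wt}(r)\,P_\kappa(j\mid r).$$
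If all entries of $\kappa$ are positive, then $N^\kappa$ has the states $Q\times[k]$, the final weights $F^\kappa(q,j)=F(q)\,\theta(q,j)$, and the transition weights
$$\delta^\kappa\big((q_1,i_1)\cdots(q_n,i_n),\sigma,(q,j)\big)=\frac{\delta(\tau)\,\kappa_\tau(j\mid\mathbf i)\prod_l\theta(q_l,i_l)}{\theta(q,j)},$$
where $\tau=(q_1\cdots q_n,\sigma,q)$. ◊

Let $S$ be the set of subtrees of the corpus trees, let $h$ be their greatest height, and let $\rho\ge1$ bound the ranks in $\Sigma$. We put $B=(\rho(|S|+1))^{h+2}$.

**Definition 3.2** *(Split-merge training).* Fix $k\ge2$. Train any proper automaton that covers $\mathcal C$. Then repeat the following round, in which $N$ is the current automaton.

1. *Split.* Draw $\kappa$ from a distribution that, given the past, has a density on the polytope of $k$-rules. If an EM step from $N^\kappa$ brings no gain, stop and return $N$.
2. *Train* $N^\kappa$.
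3. *Merge* states by any equivalence relation, and choose any proper weights whose log-likelihood exceeds $\ell(N)$. Leaving the automaton unchanged is allowed. If more than $B$ states remain, prune by Lemma 3.4 below.
4. *Train* the result. ◊

The rule $\kappa$ may be drawn without looking at the corpus, and it may be arbitrarily close to uniform.

**Theorem 3.1.** *Let $k\ge2$. The procedure of Definition 3.2 stops after a number of rounds bounded in terms of $\mathcal C$ and $\Sigma$ alone, and returns a probabilistic automaton $N$. With probability one, the following hold.*

*(a) If $\mathcal C$ consists of strings, or if $|\mathit{supp}(\mathcal C)|<m_k$, then $N$ is an exact fit.*

*(b) For every corpus, no automaton in $\mathit{split}_{k-1}(N)$ has a greater likelihood than $N$. In particular, $N$ is a maximum-likelihood estimate for its own transitions and final states.*

*The bound in (a) is exact. For some corpus with $m_k$ distinct trees, there is a trim stationary $N$ that is not an exact fit and is not improved upon by any automaton in $\mathit{split}_k(N)$.*

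The proof rests on the following observation. The automaton $N^\kappa$ computes the same distribution as $N$, but it also predicts how often each colour appears at the root. If the corpus disagrees with this prediction, EM makes progress. The procedure can therefore stop with positive probability only when no bottom-up classifier with $k$ colours tells the model from the corpus.

**Example 3.2.** Let the corpus consist of the string $a[e]$. The one-state automaton that gives weight $1/2$ to both $a$ and $e$ is stationary. Let $\kappa$ give colour 1 to a leaf with probability $(1+x)/2$, and to an inner node with probability $(1-x)/2$. Both final weights of $N^\kappa$ equal $1/2$. In the corpus, however, the root has colour 1 with probability $(1-x)/2$. Thus (2) fails whenever $0<|x|<1$. ◊

We first verify that neither splitting nor pruning changes the likelihood.

**Lemma 3.3.** *The automaton $N^\kappa$ belongs to $\mathit{split}_k(N)$. It gives each colouring of a run $r$ the weight $\omega(r)$ times the probability of that colouring under $\kappa$. In particular, $N^\kappa(t)=N(t)$ for all $t$.*

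*Proof.* Decomposing runs at the root gives
$$\theta(q,j)=\sum_{\tau\text{ into }q}\ \sum_{\mathbf i}\delta(\tau)\,\kappa_\tau(j\mid\mathbf i)\prod_l\theta(q_l,i_l),$$
and $\sum_j\theta(q,j)=1$ by Lemma 2.1. Hence $N^\kappa$ is proper. In the weight of a coloured run, the factor $\theta$ that is divided out at a node is restored by its parent, or by the final weight. □

**Lemma 3.4** *(Pruning).* *Every $N\in\Theta(Q)$ is joined by a line segment, on which the weights of the corpus trees are constant, to an automaton $N^*$ in which fewer than $B$ states can be generated at depth at most $h$. Merging the remaining states into one gives a proper automaton with at most $B$ states and the likelihood of $N$.*

*Proof.* For $\tau=(q_1\cdots q_n,\sigma,q)$, define $b_\tau\in\mathbb R^S$ by $b_\tau(\sigma[t_1,\dots,t_n])=\prod_iN_{q_i}(t_i)$, and by zero on trees with another root symbol. The restriction of $N_q$ to $S$ is the convex combination $\sum_{\tau\text{ into }q}\delta(\tau)b_\tau$. By Carathéodory's theorem, it is also a convex combination of at most $|S|+1$ of these vectors. Let $\delta^*$ consist of the new coefficients, for all $q$ simultaneously. Obtain $F^*$ in the same way from $N=\sum_qF(q)N_q$ on $S$.

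By induction on $t\in S$, all values $N_q(t)$ are constant on the segment from $N$ to $N^*$, and hence so is $N(t)$. At most $(|S|+1)\sum_{j\le h}(\rho(|S|+1))^j<B$ states can be generated by $N^*$ at depth at most $h$. The others occur in no run of $N^*$ on a corpus tree, and this remains true if they are merged and the transitions into the merged state are given arbitrary proper weights. □

From here through Lemma 3.9, $N$ is trim and stationary.

**Definition 3.3** *(Balance).* For a $k$-rule $\kappa$, let
$$D_{q,j}(\kappa)=\sum_{r}\big(\varphi(\mathit{tree}(r))-1\big)\,\omega(r)\,P_\kappa(j\mid r),$$
where $r$ ranges over the runs of $N$ with root state $q$. We call $N$ *balanced* if $D_{q,j}(\kappa)=0$ for all $q$, $j$ and $\kappa$, including rules with zero entries. ◊

**Lemma 3.5.** *If $N$ is not balanced, then $N^\kappa$ is non-stationary for almost every $\kappa$.*

*Proof.* By Lemma 3.3, $D_{q,j}(\kappa)$ is the defect $c_0(q,j)-F^\kappa(q,j)$ of $N^\kappa$. Take $z>1$ from Lemma 2.1. On the convex open set of complex $\kappa$ with $\sum_j|\kappa_\tau(j\mid\mathbf i)|<z$ for all $\tau$ and $\mathbf i$, the polynomial $P_\kappa(j\mid r)$ is bounded by $z^{|r|}$ in absolute value. Since $\varphi$ is bounded, the series for $D_{q,j}$ converges uniformly there. Thus $D_{q,j}$ is analytic on a neighbourhood of the polytope of rules. If it does not vanish on the whole polytope, its zeros in the polytope form a null set. □

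It remains to determine what balance implies.

**Lemma 3.6.** *If $N$ is balanced, then no state occurs strictly below itself in a run of $N$. Consequently, $N$ has finitely many runs, and the relation "is an argument of a transition into" is acyclic.*

*Proof.* For $x\in[0,1]$, give a node colour 1 with probability $x$ if all its children have colour 1, and use colour 2 in all other cases. Then $P_\kappa(1\mid r)=x^{|r|}$, and summing $D_{q,1}$ over $q$ yields
$$\sum_r\pi(r)x^{|r|}=\sum_r\omega(r)x^{|r|}.$$
The left side is a polynomial, so the runs of $N$ have bounded size. Since $N$ is trim, a cycle could be pumped to give arbitrarily large runs. □

**Lemma 3.7.** *If $N$ is balanced, then $\ell(N')\le\ell(N)$ for every $N'\in\mathit{split}_{k-1}(N)$.*

*Proof.* Write $\delta'(\tau,\mathbf i,j)$ for the weight in $N'$ of the copy of $\tau$ with argument indices $\mathbf i$ and target index $j$. For small $x>0$, put $\kappa_\tau(j\mid\mathbf i)=x\,\delta'(\tau,\mathbf i,j)/\delta(\tau)$ when all indices are less than $k$. Give all remaining probability to colour $k$. For $j<k$ we then have
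$$\mathit{wt}(r)\,P_\kappa(j\mid r)=x^{|r|}\,\mathit{wt}'(r,j),$$
where $\mathit{wt}'(r,j)$ is the total weight in $N'$ of the runs that project to $r$ and have root index $j$.

If $F(q)>0$, balance shows that $\sum_{\mathit{root}(r)=q}(\varphi(\mathit{tree}(r))-1)\,x^{|r|}\mathit{wt}'(r,j)$ vanishes for all small $x$. It is a polynomial by Lemma 3.6, so it vanishes at $x=1$. Multiplying by $F'(q,j)$ and summing gives $\sum_t\varphi(t)N'(t)=\sum_tN'(t)\le1$. By Jensen's inequality,
$$\ell(N')-\ell(N)\le\log\sum_t\varphi(t)N'(t)\le0.\qquad\square$$

Deterministic rules let us single out individual trees, and also small sets of trees.

**Definition 3.4** *(Outlines).* Let $N$ be balanced, and let $T_q$ be the support of $N_q$. A state $q$ is *small* if $|T_q|\le k$, and *large* otherwise. All states below a small state are small, since different subtrees in a fixed context give different trees.

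Let $U$ be empty, or a subset of $T_A$ for a large state $A$ below which all states are small. The *outline* of a run is obtained from its tree by replacing with a new leaf $*$ every subtree that lies in $U$ and has state $A$ at its root. A run is *narrow* if, for every large $q$, its subruns with root state $q$ have at most $k-1$ different outlines. ◊

**Lemma 3.8.** *Let $N$ be balanced, and let $r$ be a narrow run of $N$ with $\varphi(\mathit{tree}(r))\ne1$. Then $N$ has a run with the same outline on whose tree $\varphi-1$ has the opposite sign. In particular, if $U=\emptyset$, then $\varphi=1$ on the tree of every narrow run.*

*Proof.* We label the nodes of an arbitrary run of $N$ from the leaves upwards. A node with a small state is labelled by its subtree, which is also its outline. A node with a large state $q$ is labelled by its outline, provided that no child is labelled $\bot$ and that this outline occurs at a $q$-node of $r$. Otherwise it is labelled $\bot$.

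Each state has at most $k$ possible labels. Moreover, the label of a node is determined by its transition and the labels of its children. At an $A$-node this holds because the children are labelled by their subtrees, so membership in $U$ can be decided. Numbering the labels of each state therefore yields a deterministic $k$-rule $\kappa$, defined arbitrarily on unused colours.

No node of $r$ is labelled $\bot$. Let $j$ be the colour of its root. Then $0=D_{\mathit{root}(r),j}(\kappa)$ is the sum of $(\varphi-1)\,\omega$ over a set of runs that includes $r$ and whose members all have the outline of $r$. The first claim follows. If $U=\emptyset$, the outline of a run is its tree, which gives the second. □

**Lemma 3.9.** *If $N$ is balanced but is not an exact fit, then some state occurs at least $k$ times in a run of $N$, and $|\mathit{supp}(\mathcal C)|\ge m_k$.*

*Proof.* Some run of $N$ has $\varphi\ne1$ on its tree. By Lemma 3.8 it is not narrow for $U=\emptyset$, so a large state occurs in it at least $k$ times.

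Among the large states that occur at least $k$ times in some run of $N$, choose $A$ lowest in the order of Lemma 3.6. Every state that can occur below $A$ can also be made to occur $k$ times, by placing it below each of the $k$ incomparable occurrences of $A$. All such states are therefore small.

We next choose a partial run $R_q$ for every state $q$, in which the $A$-nodes are left as holes. Let $R_A$ be a single hole. For $q\ne A$, proceeding upwards in the order, attach $R_{q_1},\dots,R_{q_n}$ to a transition of $N$ into $q$ that maximises the total number $h_q$ of holes. Then $h_q$ is the greatest possible number of $A$-nodes in a run from $q$. Hence $h_{q_0}\ge k$ for some $q_0$ with $F(q_0)>0$.

Fix distinct $s_0,\dots,s_k\in T_A$, and one run of positive weight from $A$ on each. For a word $u\in\{0,\dots,k\}^k$, fill the $j$th hole of $R_{q_0}$ from the left with the run on $s_{u_{\min(j,k)}}$. This gives a run $r_u$ of $N$ on a tree $t_u$, and the trees $t_u$ are distinct.

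We claim that $r_u$ is narrow whenever its fillings have at most $k-1$ different outlines. Let $q$ be large. Every $q$-node is the root of a copy of $R_q$, and its outline is determined by the outlines of the fillings in that copy. Different $q$-nodes cover disjoint intervals of $h_q$ holes. The claim is thus immediate if $h_q\le1$, and also if $k=2$, since all fillings then have the same outline. If $h_q\ge2$ and $k\ge3$, at most $\lceil(k-1)/2\rceil$ intervals meet the first $k-1$ holes, and all other intervals are filled alike. This leaves at most $\lceil(k-1)/2\rceil+1\le k-1$ outlines, which proves the claim.

Taking $U=\emptyset$, we obtain $\varphi(t_u)=1$ whenever $u$ repeats a letter. The set $X$ of these trees lies in the corpus and has $(k+1)^k-(k+1)!$ elements.

The remaining words form $(k+1)!/2$ pairs $\{u,u'\}$, where $u'$ is $u$ with its first two letters exchanged. For such a pair, take $U=\{s_{u_1},s_{u_2}\}$, so that $r_u$ is narrow. Let $Y_u$ consist of the trees outside $X$ that arise from the outline of $r_u$ by replacing each $*$ with a member of $U$.

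The set $Y_u$ contains a corpus tree. Indeed, if $t_u$ is not one, then $\varphi(t_u)=0$, and Lemma 3.8 supplies a replacement with $\varphi>1$, which cannot lie in $X$. For $k\ge3$ we have $Y_u=\{t_u,t_{u'}\}$. For $k=2$, the set $Y_u$ consists of the fillings of $R_{q_0}$ that use both members of $U$ and nothing else. In either case, different pairs give disjoint sets. The corpus therefore has at least $|X|+(k+1)!/2=m_k$ trees. □

The matching corpus uses the fact that an alternating function of $k+1$ vectors vanishes on every $k$-dimensional space, as in the Capelli identities [9].

**Lemma 3.10.** *For every $k\ge2$, there are a corpus with $m_k$ distinct trees and a deterministic, trim, stationary two-state automaton $N$ such that $N$ is not an exact fit and $\ell(N')\le\ell(N)$ for all $N'\in\mathit{split}_k(N)$.*

*Proof.* Take a symbol $f$ of rank $k$ and leaves $0,\dots,k$. With $\mathbf e_0,\dots,\mathbf e_k$ the unit vectors of $\mathbb R^{k+1}$, let
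$$\mathcal C(f[u_1,\dots,u_k])=1+\det(\mathbf 1,\mathbf e_{u_1},\dots,\mathbf e_{u_k}).$$
The determinant is zero if $u$ repeats a letter. Otherwise it is $1$ or $-1$, each for half of the words. The support thus has $m_k$ elements. Summing the determinant over any one $u_j$ gives zero, so the counts sum to $(k+1)^k$ and each leaf is uniformly distributed under $p$.

Let $N$ have one state for the root and one that generates a uniformly random leaf. It is stationary, it is not an exact fit, and $\ell(N)=-k\log(k+1)$. Every $N'\in\mathit{split}_k(N)$ has the form
$$N'(f[u])=\sum_{\mathbf i\in[k]^k}T(\mathbf i)\prod_jg_{i_j}(u_j),$$
where $T$ and $g_1,\dots,g_k$ are distributions. We may assume that $N'$ covers $\mathcal C$.

Let $g$ be a convex combination of the $g_i$ that maximises $\sum_a\log g(a)$. It is positive, and we put $\hat g_i=g_i/g$. Differentiating in the direction of $g_i$, as in [11], gives $\sum_a\hat g_i(a)\le k+1$. The vector $\mathbf 1$ lies in the span of $\hat g_1,\dots,\hat g_k$, so $\det(\mathbf 1,\hat g_{i_1},\dots,\hat g_{i_k})=0$ for every $\mathbf i$. By multilinearity,
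$$\sum_up(f[u])\,\frac{N'(f[u])}{\prod_jg(u_j)}=\sum_{\mathbf i}T(\mathbf i)\prod_j\frac{\sum_a\hat g_{i_j}(a)}{k+1}\le1.$$
Two applications of Jensen's inequality now give
$$\ell(N')\le\frac k{k+1}\sum_a\log g(a)\le-k\log(k+1).\qquad\square$$

For $k=2$, this corpus contains $f[0,0]$, $f[1,1]$, $f[2,2]$ once and $f[0,1]$, $f[1,2]$, $f[2,0]$ twice.

*Proof of Theorem 3.1.* Each completed round strictly increases $\ell$ and ends in a stationary automaton with at most $B$ states. Lemma 2.1 therefore bounds the number of rounds, and it shows that the output is probabilistic. By Lemma 3.5, the output is almost surely balanced. Part (b) is then Lemma 3.7.

For corpora with fewer than $m_k$ trees, part (a) follows from Lemma 3.9. For a string corpus, every transition of a trim stationary automaton has positive count, and hence rank at most one. By Lemma 3.6, no state then occurs twice in a run, so Lemma 3.9 again forces an exact fit. Exactness of the bound is Lemma 3.10. □

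## 4. Training without splits

We now fix the state set $Q$ and allow all transitions over it.

**Theorem 4.1.**

*(a) For every sufficiently large $d$, there is a string corpus over five symbols, with integer counts and total length $\sum_t\mathcal C(t)|t|=d^{O(1)}$, with the following property. For $|Q|=2^{d+2}-1$, the function $\ell$ has a strict local maximum $N$ in $\Theta(Q)$ with $\ell(N)\le-d$, whereas its global maximum is at least $-1$.*

*(b) For every tree corpus and $|Q|\ge B+|S|$, every automaton in $\Theta(Q)$ that covers the corpus is joined to an exact fit by a path on which $\ell$ never decreases. Hence there is no strict local maximum below the global one.*

The automaton in (a) maintains a stack of $d$ random bits, but rarely reveals any of them. Polynomially many strings then account for nearly all of its probability mass. A small adjustment of their frequencies adds a negative sum of squares to the likelihood, and this holds all of the exponentially many weights in place.

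We use the unary symbols $a,0,1,\#$ and the leaf $e$. We write $q\xrightarrow{o}q'$ for the transition $(q',o,q)$, and view $F$ as an initial distribution. Let $\eta\le1/(8(d+1))$ be the reciprocal of an even integer. The notation $O^*(\cdot)$ hides a fixed polynomial in $d$, and $\Omega(\cdot)$ hides an absolute constant. We will take $\eta=1/(2d^\gamma)$, with the constant $\gamma$ so large that each term $O^*(\eta)$ below tends to zero.

**Definition 4.1** *(The stack automaton $N$).* For every *address* $\sigma\in\{0,1\}^i$ of *level* $i=0,\dots,d$, there are states ${\downarrow}\sigma$ and ${\uparrow}\sigma$. There is one more state $q_\#$, and $F({\downarrow}\epsilon)=1$ for the empty address $\epsilon$. Let $\eta_i=\eta/(1+(i+1)\eta)$. Let $\mathit{last}(\sigma)$ be the last bit of $\sigma$, with $\mathit{last}(\epsilon)=0$, and let $\sigma^-$ be $\sigma$ without that bit. The transitions are:

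| Kind | Transition | Weight | Level |
|---|---|---|---|
| push | ${\downarrow}\sigma\xrightarrow{a}{\downarrow}\sigma b$, for $b\in\{0,1\}$ | $1/2$ | $i<d$ |
| turn | ${\downarrow}\sigma\xrightarrow{a}{\uparrow}\sigma$ | $1$ | $i=d$ |
| retry | ${\uparrow}\sigma\xrightarrow{\mathit{last}(\sigma)}{\downarrow}\sigma$ | $\eta_i$ | all $i$ |
| pop | ${\uparrow}\sigma\xrightarrow{a}{\uparrow}\sigma^-$ | $1-\eta_i$ | $i>0$ |
| pop | ${\uparrow}\epsilon\xrightarrow{\#}q_\#$ | $1-\eta_0$ | $i=0$ |

The state $q_\#$ has loops on $0$ and $1$, each of weight $d/(2d+1)$, and it emits $e$ with weight $1/(2d+1)$. ◊

A *word* is the output up to and including $\#$. Let $g$ be the distribution of words and $W$ its support. The *shape* of a state consists of its arrow and its level. Forgetting addresses leaves a deterministic automaton on shapes, so a word determines the levels of its retries.

A word with $j$ retries has length at most $(j+1)(2d+2)$ and probability at most $\eta^j$. For $j\le3$ its probability is $\Omega(\eta^j)$, since its retries reveal at most $j$ fair bits. There are $O^*(1)$ words with at most six retries, and the probability of at least $j$ retries is at most $((d+1)\eta)^j$.

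The expected number of visits to either shape of level $i$ is $\prod_{j\le i}(1-\eta_j)^{-1}=1+(i+1)\eta$. The expected number of retries at each level is therefore $\eta$.

The group $\{0,1\}^d$ acts on states, runs and words by flipping the bits at chosen levels. The action preserves weights, and it is transitive on the transitions of a given kind and level. We call a function on $W$ *symmetric* if it is invariant under this action.

Consider a proper reweighting of $N$, with word distribution $g'$, in which each transition $\tau$ in the table is multiplied by $1+X(\tau)$. Then $X$ equals some $(-1)^bx_\sigma$ on the push from $\sigma$ to $\sigma b$, and some $y_\sigma$ on the retry at $\sigma$. It equals $-\eta y_\sigma/(1+|\sigma|\eta)$ on the pop from $\sigma$, and zero on turns. For a family indexed by addresses, put $\|x\|^2=\sum_\sigma2^{-|\sigma|}x_\sigma^2$, and let $\|X\|^2=\|x\|^2+\|y\|^2$.

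For $\nu\colon W\to\mathbb R$ with $\sum_w|\nu(w)||w|^2<\infty$, define
$$\mathcal Q_\nu(X)=\sum_w\nu(w)\ \mathbb E\Big[\sum_{j<j'}X(\tau_j)X(\tau_{j'})\ \Big|\ w\Big],$$
where $\tau_1,\tau_2,\dots$ are the transitions by which $N$ generates the word. If $\nu$ has finite support, then $\mathcal Q_\nu$ is the quadratic part of the polynomial
$$\Phi_\nu(X)=\sum_w\nu(w)\,\frac{g'(w)}{g(w)}.$$

**Lemma 4.2.** *We have $\mathcal Q_g=0$. For symmetric $\nu$, we have $|\mathcal Q_\nu(X)|\le\|X\|^2\sum_w|\nu(w)||w|^2$.*

*Proof.* Under $N$, the value $X(\tau_{j'})$ has mean zero given the earlier transitions, which proves the first claim. For the second, bound the inner sum by $|w|\sum_jX(\tau_j)^2$. By symmetry, each $X(\tau_j)^2$ may be replaced by its average over the orbit of $\tau_j$, and this is at most $\|X\|^2$. □

We next construct the sum of squares. The string $E_i=a^{2(d-i)+1}$ leads from ${\downarrow}\sigma$ to ${\uparrow}\sigma$ at level $i$ without retries. For $i<d$, the string $E_{i,b}=aE_{i+1}bE_{i+1}a$ does so with one retry, at $\sigma b$.

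For such strings $I_0,\dots,I_j$ of level $i$, let $\langle I_0,\dots,I_j\rangle$ be the distribution of the word
$$a^i\,I_0\,o\,I_1\,o\cdots o\,I_j\,a^i\,\#,$$
where $o$ is a single uniformly random bit if $i>0$, and $o=0$ if $i=0$. Put
$$\mu=-\sum_{i\le d}\big(\langle E_i\rangle-2\langle E_i,E_i\rangle+\langle E_i,E_i,E_i\rangle\big)-\sum_{i<d}\sum_{b,b'}(-1)^{b+b'}\langle E_{i,b},E_{i,b'}\rangle.$$
This function is symmetric and is supported on words with at most three retries. Its signs cancel in such a way that $\sum_w\mu(w)=0$ and $\sum_w\mu(w)n_i(w)=0$, where $n_i(w)$ is the number of retries at level $i$.

**Lemma 4.3.** *For large $d$, we have $\mathcal Q_\mu(X)\le-\|X\|^2/3$.*

*Proof.* Let $I(\sigma)$ be the ratio of the new to the old weight of generating $I$ from ${\downarrow}\sigma$ to ${\uparrow}\sigma$. Let $K(\sigma)$ be the corresponding ratio for the direct descent to ${\downarrow}\sigma$ together with the direct exit from ${\uparrow}\sigma$. The old weights depend only on the level, so
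$$\Phi_{\langle I_0,\dots,I_j\rangle}=2^{-i}\sum_{|\sigma|=i}K(\sigma)(1+y_\sigma)^j\prod_lI_l(\sigma).$$
With $i=|\sigma|$, and with the second term omitted for $i=d$, it follows that
$$\Phi_\mu=-\sum_\sigma2^{-i}K(\sigma)\Big[E_i(\sigma)\big((1+y_\sigma)E_i(\sigma)-1\big)^2+(1+y_\sigma)\big(E_{i,0}(\sigma)-E_{i,1}(\sigma)\big)^2\Big].$$

Both squared expressions vanish at $X=0$. In their linear parts, pushes whose bit is not revealed average to zero. The linear parts are therefore $y_\sigma+\zeta_\sigma$ and $\xi_\sigma+\zeta'_\sigma$, where
$$\xi_\sigma=2x_\sigma+y_{\sigma0}-y_{\sigma1}$$
and $\zeta,\zeta'$ collect the pops. Each of $\zeta_\sigma,\zeta'_\sigma$ is a sum of $O(d)$ terms. Each term is an average of $y$ over the extensions of $\sigma$, $\sigma0$ or $\sigma1$ of one length, with a coefficient at most $\eta$ in absolute value. By the Cauchy–Schwarz inequality, $\|\zeta\|$ and $\|\zeta'\|$ are $O^*(\eta)\|X\|$.

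Finally, $x_\sigma^2\le\frac34(\xi_\sigma^2+y_{\sigma0}^2+y_{\sigma1}^2)$ gives $\|\xi\|^2+\|y\|^2\ge\frac25\|X\|^2$. Hence
$$-\mathcal Q_\mu(X)=\|y+\zeta\|^2+\|\xi+\zeta'\|^2\ge\big(\tfrac25-O^*(\eta)\big)\|X\|^2.\qquad\square$$

**Lemma 4.4.** *There is a symmetric distribution $p$ on words with at most six retries, whose values are multiples of $\eta^7$, such that*

1. $\sum_wp(w)n_i(w)=\eta$ *for every level $i$,*
2. $p=g+\eta^6\mu+\nu$ *with* $\sum_w|\nu(w)||w|^2=O^*(\eta^7)$, *and*
3. $p\le(1+O^*(\eta^3))\,g$.

*Proof.* On the support of $\mu$ we have $g=\Omega(\eta^3)$, so $\eta^6|\mu|\le O^*(\eta^3)g$. In particular, $g+\eta^6\mu\ge0$. Round each of its values down to a multiple of $2\eta^7$. This removes every word with seven or more retries. By the estimates after Definition 4.1, the sum of the changes, weighted by $|w|^2$, is $O^*(\eta^7)$.

The weighted sum of $n_i$ now falls short of $\eta$ by some $\Delta_i=O^*(\eta^7)$, which is a non-negative multiple of $2\eta^7$. Add $\Delta_i\langle E_i,E_i\rangle$ for each $i$. Then adjust the value of the retry-free word so that the total is 1. These corrections are symmetric, have size $O^*(\eta^7)$, and affect only words with $g=\Omega(\eta)$. All claims follow. □

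Our corpus is given by $\mathcal C\big(w\,(01)^d\,e\big)=\eta^{-7}p(w)$. Its counts are integers, and its total length is polynomial in $d$.

**Lemma 4.5.** *For large $d$, the automaton $N$ is stationary and is a strict local maximum of $\ell$ in $\mathit{split}_1(N)$.*

*Proof.* In every run, the number of transitions of each kind and level is a fixed affine function of $n_0,\dots,n_d$. By the first property in Lemma 4.4 and by symmetry, the counts $c(\tau)$ in the table equal their expectations under $N$ itself. At $q_\#$ the counts are $d$, $d$ and $1$. Thus (2) holds.

On $\mathit{split}_1(N)$, the function $\ell$ is the sum of $\sum_wp(w)\log g'(w)$ and a term in the weights at $q_\#$. The latter is uniquely maximised by the weights of $N$. For the former, $\sum_wp(w)\log(g'(w)/g(w))\le\Phi_p(X)-1$. This polynomial has no constant term and, by stationarity, no linear term. By Lemmas 4.2–4.4, its quadratic part is
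$$\mathcal Q_g+\eta^6\mathcal Q_\mu+\mathcal Q_\nu\le-\eta^6\big(\tfrac13-O^*(\eta)\big)\|X\|^2,$$
which is negative definite. □

It remains to show that nothing is gained by giving weight to a missing transition. The reason is that such a transition loses probability to strings outside $W$.

**Lemma 4.6.** *For large $d$, the following hold at $N$. If $\tau$ leads into $q$ and $\delta(\tau)=0$, then $\partial\ell/\partial\delta(\tau)<c(q)$. If $F(q)=0$, then $\partial\ell/\partial F(q)<1$.*

*Proof.* The derivative for $\tau$ involves only runs on corpus strings that use $\tau$ once and otherwise have positive weights. If $\tau$ were used at or after the symbol $\#$, the rest of such a run would force it to be a transition of $N$. If it is used before, neither of its states can be $q_\#$. The derivative is thus zero unless $\tau$ is $q\xrightarrow{o}q'$ with $q,q'\ne q_\#$ and $o\in\{a,0,1\}$.

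Let $q$ and $q'$ have addresses $\sigma$ and $\sigma'$, and let $i=|\sigma|$. Let $\alpha(u)$ be the probability that $N$ emits the prefix $u$ and arrives at $q$. Let $\beta$ be the distribution of the output from $q'$ up to and including $\#$. Then $\sum_u\alpha(u)=c(q)\le2^{1-i}$, and Lemma 4.4 gives
$$\frac{\partial\ell}{\partial\delta(\tau)}=\sum_{uov\in W}\alpha(u)\beta(v)\frac{p(uov)}{g(uov)}\le\big(1+O^*(\eta^3)\big)\Big(c(q)-\sum_{uov\notin W}\alpha(u)\beta(v)\Big).$$
It suffices to find $u$ and $v$ with $uov\notin W$ and $\alpha(u)\beta(v)=\Omega(\eta^22^{-i})$.

Suppose first that $\tau$ does not project to a transition of the shape automaton. Take $u$ and $v$ without retries, so that $\alpha(u)\beta(v)=\Omega(2^{-i})$. The retry-free continuation from level $j$ is $a^{2d+1-j}\#$ for a down state and $a^j\#$ for an up state, so it determines the shape. Hence $uov\notin W$.

Suppose next that $\tau$ does project to such a transition. Then either $\sigma$ and $\sigma'$ differ at some position $j\le\min(|\sigma|,|\sigma'|)$, or $\tau$ is a retry with the wrong letter, in which case we put $j=i$. Let $u$ be the output of a path to $q$ that has exactly one retry, at level $j$, and no pop from level $j$. Let $v$ be the output of a path from $q'$ that has exactly one retry, also at level $j$. These retries emit $\sigma_j$ and $\sigma'_j$, and we have $\alpha(u)=\Omega(\eta2^{-i})$ and $\beta(v)=\Omega(\eta)$.

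The string $uov$ now contains two retries at level $j$ that have different letters and are not separated by a pop from level $j$. This is impossible in $W$.

Finally, $\partial\ell/\partial F(q_\#)=0$. From any other state $q\ne{\downarrow}\epsilon$, the retry-free continuation has probability at least $1/2$ and lies outside $W$. The derivative is therefore at most $(1+O^*(\eta^3))/2$. □

*Proof of Theorem 4.1.* For (a), take an automaton in $\Theta(Q)$ close to $N$. For each $q$, move the weight of all missing transitions into $q$ to one transition of $N$ into $q$. Do the same for the final weights. By (1) and (2), the receiving weights have the derivatives $c(q)$ and $1$ at $N$. By Lemma 4.6 and continuity, the move strictly increases $\ell$ unless nothing is moved. It ends close to $N$ in $\mathit{split}_1(N)$, where Lemma 4.5 applies. Thus $N$ is a strict local maximum.

The suffix $(01)^d$ gives $\ell(N)\le-2d\log2\le-d$. The read-off automaton has $d^{O(1)}\le|Q|$ states, and its log-likelihood is minus the entropy of $p$. This entropy tends to zero, because $p$ is supported on $O^*(1)$ words and gives one of them probability $1-O^*(\eta)$.

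For (b), first follow the segment of Lemma 3.4. At its end, at least $|S|$ states cannot be generated at depth at most $h$. Change the transitions into these states linearly to those of the read-off automaton, which does not affect $\ell$. Then change the final weights linearly to those of the read-off automaton. On this last segment, $\ell$ is concave and is greatest at the end, so it does not decrease. □

## 5. Limitations

Theorem 3.1 is a statement about the training corpus. An exact fit does not generalise, and in practice one stops earlier. The theorem shows that, under its hypotheses, the procedure is not forced to stop by a local maximum. It gives no useful rate, and it idealises training as the passage to a limit point. Likewise, Theorem 4.1 does not say how likely a random initialisation is to lead to the local maximum that it constructs.

Our split differs from that of Petrov et al. [13], who add noise to evenly divided weights. For that variant we obtain a weaker conclusion. As $\kappa$ tends to the uniform rule, $N^\kappa$ tends to the even split. If $N$ is not balanced, Lemmas 3.3 and 3.5 thus show that the even split is not a local maximum in $\mathit{split}_k(N)$. Noise with a positive density around it then increases the likelihood with positive probability, but we do not claim that it succeeds almost surely.

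The size bound $B$ is used only to exclude an infinite sequence of shrinking gains. Pruning can be omitted if every round ends in a local maximum.

**Proposition 5.1.** *For a fixed corpus and alphabet, the local maxima of $\ell$ that cover the corpus take finitely many values, over all state sets together.*

*Proof.* Let $N$ be such a local maximum, and consider the segment of Lemma 3.4. Its points near $N$ are local maxima too, and hence satisfy (2). Since $\varphi$ is constant on the corpus along the segment, the equations (2) are polynomial in the segment's parameter. They therefore hold at $N^*$. Fewer than $B$ states of $N^*$ have positive count, so Lemma 2.1 applies. □

Beyond the threshold $m_k$, the procedure may stop far from the optimum.

**Example 5.2.** Let $N$ be the two-state automaton that generates $f[u_1,\dots,u_n]$ with independent uniform leaves from an alphabet of size $b$. As in Lemma 3.10, every $N'\in\mathit{split}_k(N)$ is a combination of $k^n$ products $\prod_jg_{i_j}(u_j)$. Expanding them into monomials in the $kb$ numbers $g_i(a)$ shows that all these $N'$ lie in one space $V$ of functions of $u$, of dimension at most $k^n(n+1)^{kb}$.

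By Carathéodory's theorem, some distribution $p$ on at most $\dim V+1$ trees gives every function in $V$ the same mean as the uniform distribution does. For this corpus, $\sum_tp(t)N'(t)/N(t)=1$, and so $\ell(N')\le\ell(N)=-n\log b$. An exact fit has log-likelihood at least $-n\log k-O(kb\log n)$. For fixed $k$, the ratio of the two losses is unbounded. ◊

## 6. Conclusion

We have shown that split-merge training, in the form of Definition 3.2, almost surely reaches the global maximum of the likelihood on every string corpus, and on every tree corpus with fewer than $(k+1)^k-(k+1)!/2$ distinct trees. This number cannot be increased. On a fixed state set, by contrast, poor strict local maxima can persist with exponentially many states. It remains open whether pruning can be omitted when EM only reaches stationary points, and how many rounds the procedure needs in the worst case.
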